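# On the Orderings of the Bayes Risks of Discrete Feature Subsets when Ties Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Take a classification problem with $n$ features of $q$ values each and a class of $c$ values. Peña and Nilsson proved that the Bayes risks of the feature subsets can follow any strict ordering that respects monotonicity. In this paper, we extend their theorem to orderings with ties and study how far such an extension can go. Call a level of an ordering critical if it is the first, is the last, or contains two nested subsets. A strict ordering has two critical levels. We show that every monotone ordering with at most $\binom{q+c-2}{q-1}$ critical levels is possible, under any prescribed strictly positive distribution of the features. This number is exactly optimal if the class is binary or the features are binary. For every fixed $q$, it is optimal up to a constant factor. We also show that $n^{O(\log n)}$ values per feature suffice to prescribe the risks themselves up to shift and scale. For two classes and risks that depend only on the subset size, $\Theta(\sqrt n)$ values are necessary and sufficient.

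**Index Terms**—Feature evaluation and selection, Bayes risk, Ramsey theory.

## 1 Introduction

Take a classification problem whose features and class have finite sample spaces that are fixed in advance. Adding features to a subset never increases its Bayes risk. Peña and Nilsson [11, Theorem 1] proved that this monotonicity is the only constraint on strict orderings of the Bayes risks, whatever the sample spaces. Their theorem does not cover ties. Yet ties are central to feature selection, because a feature is redundant in a subset exactly when the subset is tied with what remains after removing it.

In this paper, we study two problems. The first is to decide which orderings with ties are possible. Such an ordering divides the subsets into levels of equal risk. We call a level critical if it is the first, is the last, or contains two distinct nested subsets. In Section 3, we prove that $q$ values per feature and $c$ classes suffice for every monotone ordering with at most $\binom{q+c-2}{q-1}$ critical levels. The other levels may be arbitrarily many. The theorem of Peña and Nilsson is contained in the case $q=c=2$.

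It is tempting to expect that the bound on the critical levels can be dropped. We prove in Section 4 that it cannot be dropped for any $q$ and $c$. Moreover, it cannot be raised even by one if $q=2$ or $c=2$, and its growth in $c$ is right for every fixed $q$.

The second problem is to prescribe the values of the risks, up to shift and scale. We give sufficient cardinalities for this in Section 5. We compare each result with earlier work after its proof.

## 2 Preliminaries

We write $X=(X_1,\ldots,X_n)$ for the features and $Y$ for the class. Subsets of $X$ are denoted by $S,T,\ldots$ and their states by $s,t,\ldots$. The empty set has one state. The restriction of a state $x$ to $S$ is $x_S$, and $x$ extends $s$ if $x_S=s$. For a function $\varphi$ on the states of $X$, its marginal on $S$ is $\varphi(s)=\sum_{x:\,x_S=s}\varphi(x)$. The Bayes risk of $S$ under a distribution $p$ is
$$R(S)=1-\sum_s\max_y p(s,y).$$

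An *ordering* is a map $r$ from the subsets of $X$ onto some $\{1,\ldots,m\}$ such that $r(S)\le r(T)$ whenever $S\subseteq T$. Thus, monotonicity is part of the definition. The subsets with $r(S)=j$ form *level* $j$. A set function $F$ *exhibits* $r$ if, for all $S$ and $T$, $F(S)>F(T)$ iff $r(S)<r(T)$. An ordering is *possible* if $R$ exhibits it under some $p$.

For $q,c\ge2$, let $\kappa(q,c)$ be the supremum of the integers $h$ with the following property: For every $n$, every ordering with at most $h$ critical levels is possible with $q$ values per feature and $c$ classes.

We need two elementary facts. Let $A(s)$ be the set of classes that maximize $p(s,y)$.

*Fact 1.* Let $S\subseteq T$, and let $t$ range over the states of $T$ that extend $s$. Then, $\max_y p(s,y)\le\sum_t\max_y p(t,y)$. Equality holds iff $\bigcap_t A(t)\neq\emptyset$, in which case $A(s)=\bigcap_tA(t)$. Hence, $R(S)=R(T)$ iff this intersection is nonempty for every $s$.

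A *table* is a real function $\ell(x,y)$. Its *cost* on $S$ is
$$F_\ell(S)=\sum_s\min_y\ell(s,y).$$
The cost does not change if we add feature values and set $\ell=0$ on the new states. Nor does it change if we add classes that duplicate an existing class.

*Fact 2.* For every table $\ell$ and every strictly positive distribution $\pi$ over $X$, there is a strictly positive $p$ with marginal $\pi$ such that $R=\alpha+\lambda F_\ell$, where $\alpha$ and $\lambda>0$ are constants. Indeed, let $\bar\ell(x)$ be the average of $\ell(x,y)$ over the $c$ classes, and take
$$p(x,y)=\pi(x)/c+\lambda\,(\bar\ell(x)-\ell(x,y))$$
with $\lambda$ small enough.

## 3 On the Possible Orderings

In this section, we prove our main result. The proof cuts the ordering in two. The part with the larger risks is realized with one class fewer, and the part with the smaller risks with one feature value fewer.

**Theorem 1:** Let every feature have at least $q\ge 2$ values, let the class have at least $c\ge 2$ values, and let $\pi$ be a strictly positive distribution over $X$. If an ordering has at most $\binom{q+c-2}{q-1}$ critical levels, then the Bayes risks exhibit it under some strictly positive distribution with marginal $\pi$.

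*Proof:* Let $Q$ be a set of $q$ values and $C$ a set of $c$ classes. For $x\in Q^n$ and $a\in Q$, let $N_a(x)$ be the set of features whose value in $x$ is not $a$. Given an ordering $r$, we say that a table is *anchored* at $(a,b)\in Q\times C$ if the following holds: Whenever $x$ contains the value $a$ and $\ell(x,y)\ne0$, we have $y\neq b$ and $N_a(x)$ is not in the last level of $r$.

By Fact 2 and the remark before it, it is enough to prove the following claim for all $q,c\geq1$. If $r$ has $h\le\binom{q+c-2}{q-1}$ critical levels and $(a,b)\in Q\times C$, then there is a table $\ell\geq0$ on $Q^n\times C$, anchored at $(a,b)$, whose cost exhibits $r$.

We use induction on $q+c$. If $h=1$, there is only one level and $\ell=0$ works. This covers the cases $q=1$ and $c=1$. Let $h\ge2$. By Pascal's rule, we can write $h=h_1+h_2$ with
$$1\le h_1\le\binom{q+c-3}{q-1},\qquad 1\le h_2\le\binom{q+c-3}{q-2}.$$
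Let $u$ be the $h_1$-th critical level and $v$ the next critical level. The orderings $r_1=\min(r,u)$ and $r_2=\max(r,v)-v+1$ have $h_1$ and $h_2$ critical levels, respectively. Pick $a'\in Q\setminus\{a\}$ and $b'\in C\setminus\{b\}$. The induction hypothesis gives

- a table $\ell_1$ for $r_1$ on $Q^n\times(C\setminus\{b'\})$, anchored at $(a,b)$, and
- a table $\ell_2$ for $r_2$ on $(Q\setminus\{a\})^n\times C$, anchored at $(a',b')$.

Call a state *plain* if it does not contain $a$. Set $\ell_2=0$ on the states that are not plain. Let
$$D=\{S:r(S)<v\},\qquad E=\{x\text{ plain}:N_{a'}(x)\in D\}.$$
The family $D$ is closed under taking subsets.

We first show that, for every function $\varphi$ supported on the plain states, some function supported on $E$ has the same marginal as $\varphi$ on every $S\in D$. By linearity, we may assume that $\varphi$ is the point mass $\delta_z$ at a plain state $z$. Expand
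$$\delta_z=\sum_{T\subseteq X}\ \bigotimes_{X_i\in T}(\delta_{z_i}-\delta_{a'})\otimes\bigotimes_{X_i\notin T}\delta_{a'}.$$
The term of $T$ has zero marginal on $S$ unless $T\subseteq S$. Therefore, we may discard the terms with $T\notin D$. The remaining terms are supported on $E$.

For $y\ne b'$, let $\psi_y$ be the function so obtained from $\varphi(x)=1_{\{x\text{ plain}\}}\ell_1(x,y)-\ell_2(x,y)$. Define
$$\ell(x,y)=\ell_2(x,y)+1_{\{x\text{ not plain}\}}\ell_1(x,y)+\psi_y(x)+M1_{\{x\in E\}}\quad\text{for }y\neq b',\tag{1}$$
$$\ell(x,b')=\ell_2(x,b')+w(N_a(x))\,(q-1)^{-|N_a(x)|},\tag{2}$$
where $w\geq0$ is a set function that vanishes outside $D$. Put $B=\sum_x\ell_2(x,b')$ and $W(S)=\sum_{T\supseteq S}w(T)$. We choose $w$ and $M$ in three steps.

1. Go through the levels $j=v-1,\ldots,u+1$, if there are any. They are not critical, so the proper supersets of a set in level $j$ lie in later levels, where $w$ is already defined. Hence, we can choose $w\ge0$ on level $j$ so that $W$ equals a constant $W_j$ there, with $0<W_{v-1}<\cdots<W_{u+1}$.
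2. Take $M$ larger than $B$, than every $B+W_j$ and than every $|\psi_y(x)|$.
3. For $r(S)\le u$, set $w(S)=(q-1)^{|S|}\sum_x\ell(x,b)$. This does not affect $W$ on the levels after $u$.

Then, $\ell\ge0$. Moreover, $\ell$ is anchored at $(a,b)$, because $\ell_1$ is and $w$ vanishes outside $D$. In particular, only plain states contribute to $F_\ell$.

Suppose that $r(S)\ge v$. Let $s$ be plain and let $x$ extend $s$. Since $N_a(x)\supseteq S$, we have $N_a(x)\notin D$, so the second summands of Equations 1 and 2 vanish. If $s$ contains $a'$, then $\ell(s,b')=\ell_2(s,b')=0$. If not, then $N_{a'}(x)\supseteq S$ and $x\notin E$, so $\ell(s,y)=\ell_2(s,y)$ for all $y$. Therefore,
$$F_\ell(S)=F_{\ell_2}(S)\le B\qquad\text{if }r(S)\ge v.\tag{3}$$

Suppose now that $S\in D$, and let $s$ be plain. Let $e(s)$ be the number of states in $E$ that extend $s$. Padding $s$ with $a'$ shows that $e(s)\ge1$. By the choice of $\psi_y$,
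$$\ell(s,y)=\ell_1(s,y)+Me(s)\ \ge M\qquad\text{for }y\ne b'.$$
By Equation 2, the sum of $\ell(s,b')$ over the plain states of $S$ is $B+W(S)$. If $u<r(S)<v$, this sum is less than $M$, so $b'$ attains the minimum in every plain state. Therefore,
$$F_\ell(S)=B+W_{r(S)}\in(B,M)\qquad\text{if }u<r(S)<v.\tag{4}$$

If $r(S)\le u$, padding $s$ with $a$ and using step 3 shows that $\ell(s,b')\ge\ell(s,b)$. Thus, $b'$ can be left out of the minimum, and
$$F_\ell(S)=F_{\ell_1}(S)+M|E|\ge M\qquad\text{if }r(S)\le u.\tag{5}$$
Equations 3, 4 and 5 show that $F_\ell$ exhibits $r$. □

A strict ordering has two critical levels, so Theorem 1 contains [11, Theorem 1]. It gives more already for $q=c=2$. The first and last levels may be arbitrary, any other level may be an antichain, and the features may be taken independent and uniform.

The theorem also gives cardinalities for which every ordering is possible. A critical level other than the first and the last contains at least two subsets, so there are at most $2^{n-1}+1$ critical levels. Since $\binom{2q-2}{q-1}\ge4^{q-1}/(2q-1)$, it is enough that the features and the class have $n/2+O(\log n)$ values each.

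The study of possible orderings goes back to Cover and Van Campenhout [6]. See also [13] and [7, Theorem 32.1]. In those works, the sample space of the features is part of the construction. The closest result to ours is that of Peña and Nilsson, and step 1 above is their way of assigning weights from supersets to subsets. The expansion of $\delta_z$ is the usual Möbius inversion. The new ingredient is the recursion, which handles the ties between nested subsets.

## 4 On the Impossible Orderings

In this section, we bound $\kappa(q,c)$ from above. We begin with two classes, for which Theorem 1 allows $q$ critical levels. Let
$$\rho_L(S)=\min(\lfloor|S|/3\rfloor+1,\ L).$$
In this ordering, the risk drops at every third feature until level $L$ is reached.

**Theorem 2:** Let $Y$ be binary and let every feature have at most $q$ values, where $q\ge2$. Then, $\rho_{q+1}$ is impossible if $n\ge3q^2(q+1)/2$, and $\rho_{2q}$ is impossible if $n\ge12q^2$.

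*Proof:* Let $L$ be $q+1$ or $2q$, and put $k=3(L-1)$. In both cases, $n\ge qk$. Suppose that $R$ exhibits $\rho_L$. Let $\mu(x)=p(x,0)-p(x,1)$ and $\Omega=\{x:\mu(x)\ne0\}$. Then,
$$1-2R(S)=\sum_s|\mu(s)|,$$
and $\Omega\ne\emptyset$ because $R$ is not constant.

By Fact 1, if $S\subseteq T$ are in the same level, then $\mu(t)$ does not take both a positive and a negative value on the extensions of any one state of $S$. All the sets of size $k$ are in the level of $X$. Hence, two states in $\Omega$ with opposite signs agree on fewer than $k$ features.

We first rule out exact cancellation. Let $S$ be in the same level as $S\cup\{X_i\}$ for every $i$. We claim that $\mu(x_S)\ne0$ for all $x\in\Omega$. Suppose that $\mu(s)=0$ for $s=x_S$. Then, $\mu(s,x_i)=0$ for every $X_i\notin S$ and every value $x_i$. Restrict the positive and negative parts of $\mu$ to the extensions of $s$. They have the same nonzero mass and the same marginal on each feature. Normalize them and draw one state from each, independently. The two states agree on any given feature with probability at least $1/q$. Thus, they agree on at least $n/q\ge k$ features on average, although they have opposite signs. This contradiction proves the claim.

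For $j<L$, the claim applies to all the sets of size $3j-3$ or $3j-2$. For $x\in\Omega$, the sign of $\mu(x_S)$ is then the same for any two nested sets of these sizes. Since these sets are connected through inclusions, the sign is the same for all of them. Call it $\sigma_j(x)\in\{-1,1\}$. Let $\sigma_L(x)$ be the sign of $\mu(x)$. For every $j\le L$ and every $S$ of size $3j-3$, we have shown that $\sigma_j(x)$ is determined by $x_S$ and that
$$1-2R(S)=\sum_{x\in\Omega}\sigma_j(x)\mu(x).\tag{6}$$

Next, for $j<L$, the function $\sigma_{j+1}$ is not determined by $(\sigma_1,\ldots,\sigma_j)$. Otherwise, it would be determined by $x_S$ for a set $S$ of size $3j-3$, and so
$$\sum_{x\in\Omega}\sigma_{j+1}(x)\mu(x)\le\sum_s|\mu(s)|.$$
By Equation 6, the risk would not drop from level $j$ to level $j+1$.

It follows that $(\sigma_1,\ldots,\sigma_L)$ takes at least $L$ values on $\Omega$. Choose $L$ states with different values. Any $k$ features determine this vector, so any two of the chosen states agree on at most $k-1$ features. On the other hand, at least $L-q$ pairs of them agree on each feature. Therefore,
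$$n(L-q)\le\binom L2(k-1).$$
This gives $n<3q^2(q+1)/2$ if $L=q+1$, and $n<12q^2$ if $L=2q$. □

Impossible orderings with ties also appear in [11, Theorem 3], but only under the assumptions that the feature distribution is strictly positive and the most likely class is always unique. Theorem 2 excludes all distributions. The argument against cancellation is that of Kilian and Nisan for the share size in threshold secret sharing. See [3], [4]. The final count is Plotkin's [10].

The proof above relies on signs, so more classes call for a different argument. Fix $q\ge2$ and $L\geq1$. A *structure* is a finite linearly ordered set in which every $q$-element subset has one color from $\{1,\ldots,L\}$. A *copy* of a structure inside another is a subset that is isomorphic to it, order and colors included. We use the following theorem of Nešetřil and Rödl [9] and Abramson and Harrington [1]. See also [8, Theorem 2.7].

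*For all structures $G_0$ and $G$ and every $k$, there is a structure $H$ with the following property: If the copies of $G_0$ in $H$ are divided into $k$ parts, then some copy of $G$ in $H$ has all its copies of $G_0$ in one part.*

**Theorem 3:** For all $q,c\ge2$,
$$\kappa(q,c)\le\prod_{i=2}^q\left(1+(c-1)\binom qi\right).$$

*Proof:* Suppose that every ordering with at most $L$ levels is possible, for every $n$. We show that $L$ is at most the product above.

Regard the points of a structure as features with values in a set $Q$ of size $q$. The *height* of a structure, and of each of its states, is the largest color in it, or 1 if it has fewer than $q$ points. Isomorphisms of states must also preserve the values. We write $s\preceq t$ if the state $t$ contains a copy of the state $s$. We can *glue* two structures along a common substructure, possibly empty, by merging their orders and giving color 1 to all the new $q$-element subsets.

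Apply the cited theorem with $G_0$ a single point, allowing only the colors up to the height of $G$. This gives:

(i) For every $G$, there is an $H$ of the same height such that every state of $H$ is constant on some copy of $G$.

We now arrange that $A(s)$ depends only on the isomorphism type of $s$. By assumption, every structure $H$ carries a distribution $p_H$ under which the risk of a subset is a strictly decreasing function of its height. Divide the copies of $G_0$ in $H$ according to the map $s\mapsto A(s)$ on their states. The number of parts is bounded in terms of $G_0$, $q$ and $c$.

Given $G$, iterate the cited theorem over the types $G_0$ of its substructures. This yields a marginal of some $p_H$ on a copy of $G$, under which $A(s)$ depends only on the type of $s$. Do this for structures $G_1,G_2,\ldots$, where $G_i$ contains every structure with at most $i$ points. There are countably many types of states, and finitely many options for each $A(s)$. Hence, along a diagonal subsequence, every $A(s)$ is eventually constant.

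From now on, $A(s)$ denotes this limit. Every structure carries a distribution that has these sets $A(s)$ and whose risks are ordered by height, namely a marginal from a sufficiently late term of the subsequence. Thus, Fact 1 applies within every structure. In particular:

(ii) If $s\preceq t$ have the same height, then $A(s)\subseteq A(t)$.

Fix $j<L$. Call a state $s$ of height $j$ *stable* if $A(s)\subseteq A(t)$ for every $t\succeq s$ of height $j+1$. We have the following criterion.

(iii) Let $s$ be a state of a structure $S$ of height $j$, and let $T\supset S$ have height $j+1$. If some class belongs to $A(t)$ for all the states $t$ of $T$ that extend $s$, then $s$ is stable.

Indeed, Fact 1 gives $A(s)\subseteq A(t)$ for these $t$. Let $t'$ extend $s$ to another structure $T'$ of height $j+1$, and glue $T$ and $T'$ along $S$. Every state $u$ of the result that extends $t'$ contains one of the states $t$. Thus, $A(s)\subseteq A(u)$ by (ii), and $A(s)\subseteq A(t')$ by Fact 1. This proves (iii). Note that, by (iii), a state of height $j$ that contains a stable state is itself stable.

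For a nonempty $B\subseteq Q$, a *$B$-state* is a state whose values all lie in $B$. Let $\Gamma_j(B)$ be the union of the sets $A(s)$ over all the $B$-states of height $j$. Call $B$ *settled* if some $B$-state of height $j$ is stable.

If $B$ is settled, glue a stable $B$-state to one witness for each class in $\Gamma_j(B)$. By (ii), this gives a stable $B$-state $s_B$ with $A(s_B)=\Gamma_j(B)$. Extending $s_B$ to a $B$-state of height $j+1$ shows that
$$\Gamma_j(B)\subseteq\Gamma_{j+1}(B)\qquad\text{if }B\text{ is settled}.\tag{7}$$

Some singleton is not settled. Otherwise, glue the structures underlying the states $s_{\{a\}}$, $a\in Q$, and apply (i). We get a structure of height $j$ all of whose states contain a stable state, and so are stable. By Fact 1, this structure has the same risk as an extension of height $j+1$, which is a contradiction.

Let $\Phi$ be an unsettled set of maximum size. Let $t_0$ be a state on $q$ points, of height $j+1$, whose set of values is exactly $\Phi$. Pick $\beta\in A(t_0)$. We claim that
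$$\beta\notin\Gamma_j(\Phi\cup\{a\})\qquad\text{for some }a\in Q\setminus\Phi.\tag{8}$$

Suppose not. Define $u_a=t_0$ for $a\in\Phi$, and $u_a=s_{\Phi\cup\{a\}}$ for $a\notin\Phi$. Then, $\beta\in A(t)$ for every $t\succeq u_a$ of height $j+1$. This follows from (ii) in the first case and from stability in the second. Let $V_a$ be the substructure on which $u_a$ has the value $a$. The rest of $u_a$ is a $\Phi$-state of height at most $j$. For $a\in\Phi$, this is because it has fewer than $q$ points.

Glue the structures $V_a$ together disjointly, and let $V$ be the structure that (i) gives for the result. For every $a$ and every copy of $V_a$ in $V$, glue a fresh copy of the structure underlying $u_a$ along that copy. Give the new points their values in $u_a$. Finally, glue on a disjoint $\Phi$-state of height $j$. The resulting structure $T$ has height $j+1$, and the values assigned to $T\setminus V$ form a $\Phi$-state $s$ of height $j$.

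Let $t$ be any state of $T$ that extends $s$. By the choice of $V$, there is an $a$ such that $t$ has the constant value $a$ on a copy of $V_a$. Then, $t\succeq u_a$, and so $\beta\in A(t)$. By (iii), $s$ is stable. This contradicts the choice of $\Phi$ and proves Equation 8. In particular, $\Phi\neq Q$.

To conclude, let $K_j(i)=\sum_{|B|=i}|\Gamma_j(B)|$. Equation 7 gives $K_j(i)\le K_{j+1}(i)$ for all $i>|\Phi|$. Since $\beta\in\Gamma_{j+1}(\Phi\cup\{a\})$, Equation 8 makes this inequality strict for $i=|\Phi|+1\ge2$. Therefore, the vectors
$$(K_j(q),K_j(q-1),\ldots,K_j(2)),\qquad j=1,\ldots,L,$$
increase strictly in the lexicographic order. Each $K_j(i)$ is an integer between $\binom qi$ and $c\binom qi$. Counting the possible vectors gives the bound. □

Theorems 1, 2 and 3 together show that $\kappa(q,c)$ is always finite and that
$$\kappa(q,2)=q,\qquad\kappa(2,c)=c,\qquad\kappa(q,c)=\Theta(c^{\,q-1})\ \text{ for every fixed }q.$$

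## 5 On the Possible Values

In this section, we prescribe the risks rather than their order. Let $f$ be a real set function with $f(S)\ge f(T)$ whenever $S\subseteq T$. We call $f$ *attainable* if $R=\alpha+\lambda f$ for some distribution and some constants $\alpha$ and $\lambda>0$.

**Theorem 4:** Let every feature have at least $q$ values and the class at least two. Then, $f$ is attainable, with any prescribed strictly positive distribution of the features, in each of the following cases:

(a) $f$ takes at most $q$ distinct values.

(b) $f(S)$ depends only on $|S|$, and $q\ge4\sqrt n+1$.

(c) $q>(2n^2)^{1+\log_2n}$.

*Proof:* Let $v_1>\cdots>v_m$ be the values of $f$, and let $r$ be the ordering with $f(S)=v_{r(S)}$. Suppose that we have states $z^1,\ldots,z^{m-1}$ of $X$ that avoid the value 0 and satisfy
$$z^i_S\ne z^j_S\qquad\text{whenever }i<r(S)\le j.\tag{9}$$
Let $z^{j,T}$ be the state that equals $z^j$ on $T$ and 0 elsewhere. Define a table with two classes by
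$$\ell(\cdot,0)=\sum_{j<m}(v_j-v_{j+1})\,\delta_{z^j},\qquad\ell(\cdot,1)=(v_1-v_m)\sum_{j<m}\ \sum_{T:\,r(T)\le j}\delta_{z^{j,T}}.$$

Only states of the form $s=z^i_S$ contribute to $F_\ell(S)$. Let $i<r(S)$. If some $z^{j,T}$ with $r(T)\le j$ extended $s$, then $T\supseteq S$, so $r(S)\le j$ and $z^j_S=z^i_S$. This contradicts Equation 9. Hence, $\ell(s,1)=0$ and $s$ contributes nothing.

Let $i\ge r(S)$. The term $z^{i,S}$ gives $\ell(s,1)\ge v_1-v_m\ge\ell(s,0)$. By Equation 9, every $z^j$ that extends $s$ has $j\geq r(S)$. Therefore,
$$F_\ell(S)=\sum_{r(S)\le j<m}(v_j-v_{j+1})=f(S)-v_m,$$
and Fact 2 applies. It remains to construct the states $z^j$.

For (a), take $z^j=(j,\ldots,j)$.

For (b), note that $m-1\le n$, and that $r(S)>i$ implies $|S|\ge i$. Thus, it suffices that $z^i$ and $z^j$ agree on fewer than $i$ features whenever $i<j$. Take a field whose size $P$ is a power of two with $\sqrt n\le P\le2\sqrt n$. Assign a field element to each feature, using no element more than $P$ times. For $j\le P$, let $z^j$ be constant, with a value that no other of the states uses. For $j>P$, let $z^j$ list the evaluations of a polynomial of degree at most one at the assigned elements. We can use a different polynomial for each $j$, since $P^2\ge n$. Two states of the second kind agree on at most $P$ features, and no other two agree anywhere. Together with the reserved value, which is distinct from the field elements, we use at most $2P+1$ values.

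For (c), take a field whose size $P$ is a power of two with $n^2\le P\le2n^2$. Assign distinct field elements to the features. For each $d\in\{1,2,4,\ldots\}$ with $d\le n$, let
$$I_d(j)=|\{T:\ d\le|T|<2d,\ r(T)\le j\}|.$$
Since $I_d(j)\le n^{2d-1}<P^d$, we can encode this number injectively as a polynomial $g_{d,j}$ of degree less than $d$. Let the value of a feature in $z^j$ be the tuple of the evaluations of all the $g_{d,j}$ at its field element. Together with the reserved value, we use at most $P^{1+\log_2n}+1$ values.

If $i<r(S)\le j$, then $S\ne\emptyset$, so $d\le|S|<2d$ for one of our $d$. Then, $I_d(i)<I_d(j)$. The polynomials $g_{d,i}$ and $g_{d,j}$ are therefore different and agree at fewer than $d\le|S|$ points. This proves Equation 9. □

For two classes, Theorem 2 applied to $f=-\rho_{q+1}$ shows that (a) is exactly optimal. Applied to $f=-\rho_{2q}$, it shows that (b) is optimal up to a constant factor, because $q\le\sqrt{n/12}$ does not suffice.

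This obstruction persists without ties. With two classes, a nonconstant $f$ is attainable iff it has the form $S\mapsto\alpha-\sum_s|\mu(s)|$ for some constant $\alpha$ and real function $\mu$. The functions of this form make up a finite union of polyhedral cones, which is closed. Hence, all the monotone functions close enough to an unattainable one are unattainable, and some of them have pairwise distinct values. Thus, [11, Theorem 1] cannot be extended from strict orderings to values, even up to shift and scale.

Van Campenhout [13] prescribes the values of the risks when the sample space may be chosen freely. Chen and Waggoner [5] represent any monotone set function as the value of information of independent bits, using a set of decisions built for the purpose. Theorem 4 needs only two classes and bounds the cardinality of the features. Its codes are those of Reed and Solomon [12]. Stacking codes of different dimensions, as in (c), is the idea of priority encoding [2].

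## 6 Conclusions

We have extended the theorem of Peña and Nilsson from strict orderings to orderings with ties and to values. The results are as follows:

- With $q$ values per feature and $c$ classes, every monotone ordering with at most $\binom{q+c-2}{q-1}$ critical levels is possible, under any strictly positive distribution of the features.
- This number is exactly optimal for two classes and for binary features. It is optimal up to a constant factor for every fixed $q$. No fixed cardinalities make all the monotone orderings possible for all $n$.
- Every monotone set function is attainable up to shift and scale with two classes and $n^{O(\log n)}$ values per feature. For functions of the subset size, the required number of values is $\Theta(\sqrt n)$.

Three questions remain open. We have not determined $\kappa(q,c)$ exactly when $q,c\ge3$. For two classes and arbitrary monotone functions, our bounds on the required number of values are $\Omega(\sqrt n)$ and $n^{O(\log n)}$, and we do not know whether a polynomial suffices. Finally, we have not tried to maximize the differences between the risks, which may be very small in our constructions.
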